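# Output Feedback for Constrained Parameter Varying Systems: Linear Conditions that Characterize Strict Solvability by Any Causal Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers discrete-time polytopic linear parameter-varying systems with measured parameters, persistent bounded disturbances, noisy outputs, and bounded polyhedral limits on the state, the control and the control rate. A polytope of initial conditions and an inner target polytope are prescribed. The goal is to respect the limits and to confine all trajectories to the target after a uniform time, with some margin on the amplitude limits and on the target. We prove that a causal output feedback law achieving this exists if and only if some level of a hierarchy of finite linear conditions is feasible. The law may be nonlinear and have unbounded memory, yet every feasible point yields a finite-dimensional controller. The invariance conditions of Ernesto, Castelan and Lucia are a special case of the first level. Suppose further that the problem is solvable, the noise matrix has full row rank, and the plant is uniformly stabilizable from its disturbance input. Then, as the polynomial degree grows, the conditions with $M$ blocks of a fixed length certify an ultimate bound within $O(1/M)$ of the best over all causal laws. This order is exact for the hierarchy. Three examples, solved by hand, show that the gain over the earlier conditions is strict.

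## 1 Introduction

A constrained control system must respect its limits under every disturbance, usually with only noisy and partial measurements of its state. Polyhedral Robust Positively Invariant (RPI) sets are a standard way to guarantee this [3], because the extended Farkas' lemma turns their invariance into algebraic relations [4]. The same tools apply to Linear Parameter-Varying (LPV) systems. For instance, [5] treats the maximal RPI set of a given difference inclusion, and [6] designs parameter-dependent invariant sets under state feedback.

For output feedback, Brião et al. [2] compute a controller, an RPI polyhedron and an inner Ultimately Bounded (UB) set by bilinear programming. Ernesto, Castelan and Lucia [1] extend this method to LPV systems with control rate limits. Their main theorem gives Farkas-type relations for the two sets under a first-order incremental law. Three restrictions remain:

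- The structure of the law is fixed.
- Both sets must contract in one step. This ignores that the parameter value and the noise sample which end one step also begin the next.
- An invariant polyhedron must be found together with the gains, so the design is nonconvex.

Infeasibility of those relations therefore does not show that the control problem is unsolvable.

Other approaches remove some of these restrictions. Information sets describe all causal controllers, but they lead to infinite-dimensional problems [7, 8]. Houska [9] approximates such problems, for time-invariant plants, by finite convex programs. Linear controllers can be optimized by linear programming for time-invariant and switched plants [10, 11, 12], although nonlinear controllers can do better [13]. Over a finite horizon, purified outputs make the design convex [14, 15], and polynomial policies give convex hierarchies [16]. We know of no earlier finite convex conditions for the infinite-horizon problem of [1] that are complete with respect to all causal laws.

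This paper gives such conditions for prescribed initial and target polytopes.

- Theorem 1 shows that the problem is solvable by a causal law, with a margin and a uniform convergence time, exactly when some member of a family of linear relations is feasible.
- Corollary 1 specializes this to an exact test for the gains used in [1].
- Theorem 2 bounds the distance to the best achievable ultimate bound, under a feasibility and a regularity assumption. The bound does not depend on the unknown optimal law, so the optimum is computable for rational data.

The controller runs several periodically restarted copies of one finite-horizon policy and averages them. Multi-step invariance is known from predictive control [17]. Averaging time-shifted finite-horizon controllers is the idea behind averaging fixed horizon control in online optimization [18]. Here each copy controls its own virtual plant, whose output is rebuilt from the real measurement. This makes the idea work under partial information and hard constraints. Example 2 shows that restarting without averaging is not enough.

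Section 2 collects two tools, and Section 3 states the problem. Section 4 contains the results, Section 5 the examples and Section 6 the conclusion. The proofs are in Appendix A.

NOTATION: Inequalities between vectors or matrices hold entrywise, and $\mathbf 1$ is a vector of ones. We write $\|\cdot\|$ for the maximum norm and its induced norm. A *polytope* is a bounded polyhedron with the origin in its interior. The subscript $+$ denotes the next time instant.

## 2 Preliminaries

### 2.1 On polynomial matrices over simplices

Let $\Pi$ be a finite product of simplices, where a compact interval counts as a simplex. For $\nu\ge1$, let $\mathcal C_\nu$ be the cone generated by the products that contain exactly $\nu$ barycentric coordinates of each factor, with repetitions allowed. Its members are non-negative on $\Pi$. It contains the non-negative constants, and $\mathcal C_\nu\subseteq\mathcal C_{\nu+1}$.

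For polynomial matrices on $\Pi$, we write $G\preceq G'$ if every entry of $G'-G$ lies in $\mathcal C_\nu$. This is a finite linear condition on the coefficients. For $\nu=1$, $0\preceq G$ says that $G$ is multi-affine with non-negative vertex matrices. The following fact goes back to Pólya [19].

**Lemma 1.** A polynomial that is strictly positive on $\Pi$ belongs to $\mathcal C_\nu$ for all large $\nu$.

**Proof:** See Appendix A. □

### 2.2 Causal selections

Let $\Pi=\Pi_0\times\dots\times\Pi_n$, where the factors are nonempty compact subsets of Euclidean spaces. A map $q=(q_0,\dots,q_n):\Pi\to\mathbb R^m$ is *causal* if each block $q_k$ depends only on $\pi_0,\dots,\pi_k$. The next lemma is a multistage version of an argument of Bliman [20].

**Lemma 2.** Let $\mathcal G\subseteq\Pi\times\mathbb R^m$ be relatively open, with convex sections $\{q:(\pi,q)\in\mathcal G\}$. If $\mathcal G$ contains the graph of a causal map, then it contains the graph of a causal polynomial map.

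**Proof:** See Appendix A. □

## 3 Problem presentation

As in [1], the plant is

$$x_+=A(\alpha)x+B(\alpha)u+B_p(\alpha)p,\qquad y=Cx+D_\eta\eta. \tag{1}$$

The matrices $A,B,B_p$ are linear in the measured parameter $\alpha$, which varies arbitrarily in the unit simplex $\mathcal S$. The disturbances lie in polytopes, $p\in\mathcal P$ and $\eta\in\mathcal N$. A *scenario* is any such sequence $(\alpha_k,p_k,\eta_k)_{k\ge0}$.

With the augmented state $\xi=(x,u)$ and the control increment $v=u_+-u$, the plant reads

$$\xi_+=\mathbb A(\alpha)\xi+\mathbb Bv+\mathbb B_p(\alpha)p,\qquad y=\mathbb C\xi+D_\eta\eta, \tag{2}$$

where

$$\mathbb A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad \mathbb B=\begin{bmatrix}0\\I\end{bmatrix},\quad \mathbb B_p=\begin{bmatrix}B_p\\0\end{bmatrix},\quad \mathbb C=\begin{bmatrix}C&0\end{bmatrix}.$$

The state and amplitude limits form a polytope $\Xi=\{\xi:\mathbb X\xi\le\mathbf 1\}$. The rate limits form a polytope $\mathcal U_\delta=\{v:U_\delta v\le\mathbf 1\}$. The initial set and the target are

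$$\Lambda=\{\xi:\mathbb L\xi\le\mathbf 1\}\subseteq\Xi,\qquad \Lambda^0=\{\xi:\mathbb L\xi\le\rho\},\qquad 0<\rho\le\mathbf 1. \tag{3}$$

Any two nested polytopes have this form once redundant rows are added to $\mathbb L$.

A *causal law* is an arbitrary sequence of maps

$$v_k=f_k(u_0,\ y_0,\dots,y_{k+1},\ \alpha_0,\dots,\alpha_{k+1}). \tag{4}$$

Thus $u_k$ uses the data available at time $k$, and no continuity is assumed. The law of [1] is the special case

$$v=K(\alpha)y+\bar K(\alpha)u+\hat K(\alpha_+)y_+, \tag{5}$$

with gains that are linear in the parameter.

**Definition 1.** A causal law is *admissible* if there are $\lambda\in[0,1)$ and $\tilde k\ge1$ such that, for every $\xi_0\in\Lambda$ and every scenario,

$$\xi_k\in\lambda\Xi\ \ (k\ge1),\qquad v_k\in\mathcal U_\delta\ \ (k\ge0),\qquad \xi_k\in\lambda\Lambda^0\ \ (k\ge\tilde k). \tag{6}$$

For $\Xi=\Lambda$, this says that $\Lambda$ is a contractive RPI set with UB-set $\Lambda^0$, in the trajectory sense of [1, Definition 1], with a margin and a uniform time. The relations of [1] also enforce such a margin and time. For a larger $\Xi$, the set $\Lambda$ need not be invariant, so it can simply be the desired set of initial conditions.

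**Problem 1.** Characterize *strict solvability*, that is, the existence of an admissible law, and construct such a law when it exists.

### 3.1 Finite-horizon formulation

Fix a horizon $N$. Following [14], define the purified outputs $r_k$ by

$$\hat\xi_0=0,\qquad \hat\xi_{k+1}=\mathbb A(\alpha_k)\hat\xi_k+\mathbb Bv_k,\qquad r_k=y_k-\mathbb C\hat\xi_k. \tag{7}$$

They do not depend on the increments. Since $\mathbb C\mathbb B=0$, the value $r_{k+1}$ is available before $v_k$ is chosen.

Stack the signals as follows:

- $d=(p_0,\dots,p_{N-1},\eta_0,\dots,\eta_N)$, which ranges over a polytope $\Delta=\{d:\mathbb Dd\le\mathbf 1\}$;
- $r=(u_0,r_0,\dots,r_N)$ and $v=(v_0,\dots,v_{N-1})$;
- $z=(z_1,\dots,z_N)$, where $z_k=(z_k^X,z_k^U,z_k^L)=(\mathbb X\xi_k,\,U_\delta v_{k-1},\,\mathbb L\xi_k)$.

Other vectors of the size of $z$ are partitioned in the same way. Iterating (2) gives

$$z=Z_\xi\xi_0+Z_dd+Z_vv,\qquad r=O_\xi\xi_0+O_dd, \tag{8}$$

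where the five matrices are known polynomials in $\alpha_0,\dots,\alpha_{N-1}$.

Choose a box $\mathcal R$ that contains $r$ for all parameter values and all $(\xi_0,d)\in\Lambda\times\Delta$. Set $\Pi=\mathcal S^{N+1}\times\mathcal R$, and group its coordinates as

$$\pi_0=(\alpha_0,\alpha_1,u_0,r_0,r_1),\qquad \pi_k=(\alpha_{k+1},r_{k+1})\quad(1\le k<N).$$

A *policy* is a causal map $q=(q_0,\dots,q_{N-1})$ on $\Pi$, applied as $v_k=q_k(\pi_0,\dots,\pi_k)$. By (7), outputs and purified outputs determine each other recursively. Hence policies and causal laws generate the same closed-loop trajectories from $\Lambda$ on $[0,N]$.

## 4 Main results

### 4.1 Algebraic conditions

Fix any vector $\omega$ with $\rho\le\omega\le\mathbf 1$. The choice $\omega=\rho$ corresponds to [1], and $\omega=\mathbf 1$ is convenient for optimization.

A *level* is a triple of positive integers $(T,M,\nu)$, with horizon $N=MT$. The unknowns are:

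- a policy $q$ and matrices $H,V,F$, all polynomial on $\Pi$ of degree at most $\nu$ in each simplex;
- constant vectors $a,b$;
- scalars $\lambda,\epsilon\ge0$.

The first group of relations requires $0\preceq H$, $0\preceq V$ and, on $\Pi$,

$$\begin{aligned}
H\mathbb L+FO_\xi&=Z_\xi,\\
V\mathbb D+FO_d&=Z_d,\\
H\mathbf 1+V\mathbf 1+Fr+Z_vq&\preceq a,\\
H\omega+V\mathbf 1+Fr+Z_vq&\preceq b.
\end{aligned}\tag{9}$$

The multiplier $F$ has no sign restriction. It accounts for what the measurements reveal about $(\xi_0,d)$.

The second group is

$$a_k^X\le\lambda\mathbf 1,\qquad a_k^U\le\mathbf 1\qquad(k=1,\dots,N), \tag{10a}$$

$$a_{sT}^L\le\lambda\mathbf 1\quad(s=1,\dots,M),\qquad b_N^L\le\lambda\omega, \tag{10b}$$

$$\frac1M\sum_{s=0}^{M-1}b^L_{j+sT}\le\epsilon\rho\qquad(j=1,\dots,T). \tag{10c}$$

Relation (10a) enforces the limits, and (10b) allows the policy to be restarted. Relation (10c) asks for the target to be met only on average along the horizon. All the relations are linear in the unknowns.

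The next lemma shows that (9) loses nothing over a finite horizon.

**Lemma 3.** Suppose that some policy gives $z\le\bar a$ for all $\xi_0\in\Lambda$ and all scenarios, where $\bar a_k^U=\mathbf 1$ for all $k$. Let $\tau>0$, and let $a$ be obtained from $\bar a$ by adding $\tau$ to each entry of the $X$ and $L$ blocks. Then (9) is feasible with $b=a$ for all large $\nu$.

**Proof:** See Appendix A. □

**Theorem 1.** Consider the system (1), the polytopes of Section 3, and any fixed $\omega$ with $\rho\le\omega\le\mathbf 1$. An admissible causal law exists if and only if, at some level $(T,M,\nu)$, the relations (9)–(10) have a solution with $\lambda<1$ and $\epsilon<1$.

**Proof:** See Appendix A. □

Each level is tested by one linear program, which minimizes $\max\{\lambda,\epsilon\}$. No stabilizing gain, observer or invariant set has to be supplied.

### 4.2 Proposed control law

The controller runs $M$ copies of the policy $q$. Copy $s$ starts at time $0$ and restarts at the times $sT,\ sT+N,\ sT+2N,\dots$. At a restart it resets its clock, its stored data and its model (7).

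Each copy also has an offset $e^s$, with $e_0^s=0$, which is never reset. The copy treats

$$y^s=y+\mathbb Ce^s,\qquad u^s=u+\begin{bmatrix}0&I\end{bmatrix}e^s$$

as its output and its control, and returns an increment $v^s$. The applied increment and the offsets obey

$$v=\frac1M\sum_{s=1}^Mv^s,\qquad e^s_+=\mathbb A(\alpha)e^s+\mathbb B(v^s-v). \tag{11}$$

This law is causal because $\mathbb C\mathbb B=0$. It has $O(MN)$ states and is $N$-periodic after the first $N$ steps.

**Proposition 1.** Let (9)–(10) hold with $\lambda<1$ and any $\epsilon\ge0$. Under (11), every trajectory from $\Lambda$ satisfies $\xi_k\in\lambda\Xi$ and $v_{k-1}\in\mathcal U_\delta$ for all $k\ge1$. Moreover,

$$\xi_k\in\epsilon\Lambda^0\quad\text{for all }\ k>N\left(1+\left\lceil\frac1{(1-\lambda)\min_i\omega_i}\right\rceil\right).$$

**Proof:** See Appendix A. □

### 4.3 Relation with the one-step conditions

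**Remark 1 (The first level).** Take $T=M=\nu=1$ and $\omega=\rho$. Then $r=(u_0,y_0,y_1)$, and (5) is a policy of the form $q=Qr$. Choose $F=-Z_vQ$, and let $H,V$ be independent of $r$.

With $a^L=\lambda\mathbf 1$ and $b^L=\epsilon\rho$, the $L$ rows of (9) are the four relations of [1, Theorem 1], where one may assume $\lambda\ge\epsilon$. The $U$ rows give the rate relations of [1, Lemma 3]. The $X$ rows follow on multiplying the $L$ rows by the Farkas matrix of the inclusion $\Lambda\subseteq\Xi$. So every solution of [1] with bounded sets is a solution at the first level.

**Remark 2 (Necessity).** The relations of [1, Theorem 1] express one-step contraction of both sets. For a prescribed $\Lambda^0$, this is stronger than the trajectory property.

Take $x_+=u/2$ and $u_+=0$. Let $\Lambda$ be the square $\|\xi\|\le1$, and let $\Lambda^0=\{|x|\le1/4,\ |u|\le1/2\}$. Both sets are invariant, $\Lambda$ contracts, and $\xi_k=0$ for $k\ge2$. Yet $(0,1/2)$ is mapped to the boundary of $\Lambda^0$, so those relations fail.

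The first corollary gives a test for the law (5) that is exact. As in [1, Theorem 1], the rate limit is left aside.

**Corollary 1 (Given gains).** Omit the rate limit from (6) and the $U$ rows from (9)–(10). A given law (5) is admissible if and only if (9)–(10) hold at some level, with $\lambda,\epsilon<1$ and with $q$ equal to the policy generated by that law.

**Corollary 2 (Linear laws).** An admissible law that is linear in $(u_0,y_0,y_1,\dots)$, with arbitrary dependence on the parameter history, exists if and only if (9)–(10) hold at some level with $\lambda,\epsilon<1$, $q=Qr$, $F=-Z_vQ$, and $Q,H,V$ independent of $r$. For a time-invariant plant, this program has $O(N^2)$ variables and constraints.

**Proofs:** See Appendix A. □

### 4.4 Linear optimization-based design

We now shrink the UB-set. Take $\omega=\mathbf 1$, fix $T$, and define

$$\epsilon_M=\inf\{\epsilon:\ \text{(9)–(10) hold at level }(T,M,\nu)\text{ for some }\nu\text{ and some }\lambda<1\}.$$

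We compare $\epsilon_M$ with a benchmark that asks much less than Definition 1. Call $\epsilon\in[0,1]$ *attainable* if there are a causal law and a single initial state such that, in every scenario, $\xi_k\in\epsilon\Lambda^0$ and $v_k\in\mathcal U_\delta$ for all but finitely many $k$. No margin, uniform time or transient constraint is imposed. Let $\epsilon^*$ be the infimum of the attainable values.

**Assumption 1 (Regularity).** The matrix $D_\eta$ has full row rank. There are $c_0>0$ and $\sigma\in(0,1)$ such that, for every parameter sequence and every $g_0$, some unconstrained input $p$ gives a solution of $g_+=A(\alpha)g+B_p(\alpha)p$ with

$$\|g_k\|+\|p_k\|\le c_0\sigma^k\|g_0\|\qquad(k\ge0).$$

For a time-invariant plant, the second condition is stabilizability of $(A,B_p)$. All the examples of [1] satisfy Assumption 1.

**Assumption 2 (Feasibility).** There are $\lambda_0\in(0,1)$ and a policy of horizon $T$ such that every trajectory from $\Lambda$ has $\xi_k\in\lambda_0\Xi$ and $v_{k-1}\in\lambda_0\mathcal U_\delta$ for $1\le k\le T$, and $\xi_T\in\lambda_0\Lambda$.

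Whenever an admissible law exists, Assumption 2 holds with $T=\tilde k$. It suffices to multiply the policy of that law by a factor slightly below one.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let some $\epsilon\in[0,1]$ be attainable. There is a constant $c$, computable from the plant, the polytopes and $c_0,\sigma,T,\lambda_0$, such that

$$\epsilon^*\le\epsilon_M\le\epsilon^*+\frac cM\qquad\text{for all }M\ge1. \tag{12}$$

In particular, an admissible law exists if and only if $\epsilon^*<1$, and every $M>c/(1-\epsilon^*)$ then yields one. If the data and the listed constants are rational, $\epsilon^*$ can be computed to any prescribed accuracy.

**Proof:** See Appendix A. □

## 5 Examples

### 5.1 Example 1: a scheduled gain and the exact rate

Consider the scalar plant

$$x_+=A(\alpha)x+u+p,\qquad y=x+\eta,$$

with vertex values $A_1=2$ and $A_2=-2$, and with $|p|,|\eta|\le0.1$. The limits are $|x|\le4$, $|u|\le7$ and $|v|\le8$. Let $\Lambda=\{\|\xi\|\le1\}$ and $\Lambda^0=\{|x|\le0.35,\ |u|\le1\}$.

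From any $(x,u)$, some $\alpha$ and $p$ give $|x_+|\ge2|x|+0.1$. So no polytope in the $(x,u)$ plane is invariant, and the conditions of [1] are infeasible for all gains and all set complexities.

Nevertheless, the law $u_k=-A(\alpha_k)y_k$ for $k\ge1$ has the form (5) and is admissible. It gives $|v_k|\le7.4$ and

$$|x_1|\le3.1,\quad |u_1|\le6.4,\qquad |x_k|\le0.3,\quad |u_k|\le0.8\quad(k\ge2).$$

With $T=2$, these bounds and Lemma 3 yield $\epsilon_M\le6/7+8/M$.

For the reverse inequality, take any policy. The state $x_1$ takes both values $\pm3.1$. For $k\ge2$, compare two scenarios with $A(\alpha_{k-1})=2$ that differ only in

$$p_{k-2}=p_{k-1}=\pm0.1,\qquad \eta_{k-1}=\mp0.1.$$

They give the same $u_{k-1}$, and values of $x_k$ that differ by $0.6$. Adding the rows for $x$ and $-x$ in (10c), with $j=1$, gives $0.7\epsilon\ge(6.2+0.6(M-1))/M$. Hence

$$\epsilon_M=\frac67+\frac8M.$$

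Assumptions 1 and 2 hold, so $\epsilon^*=6/7$. The order $1/M$ in (12) therefore cannot be improved.

### 5.2 Example 2: averaging is needed

Consider

$$x_{1,+}=p,\quad x_{2,+}=x_1,\quad x_{3,+}=x_2,\quad x_{4,+}=x_3+u,\qquad y=x_1+\eta,$$

with $|p|\le1$ and $|\eta|\le0.1$. The limits are $\|\xi\|\le5$ and $|v|\le5$. Let $\Lambda=\{\|\xi\|\le2\}$ and $\Lambda^0=\Lambda\cap\{|x_4|\le0.2\}$.

The law $u_1=0$, $u_k=-y_{k-2}$ for $k\ge2$, gives $|x_{4,k}|\le0.1$ for $k\ge3$ and is admissible. By Theorem 1, some level is feasible.

No level with $M=1$ is feasible. More generally, no policy of any horizon maps a nonempty convex set $\Omega$ into itself while keeping $|x_4|<1$ after every step. Suppose one did, and restart it forever.

1. At late restarts, $(x_1,x_2,x_3)$ takes every value in $[-1,1]^3$. Also, $|x_3+u|<1$ on $\Omega$.
2. So $\Omega$ contains points with $(x_1,x_2,x_3)=(0,1,\pm1)$, and their controls have opposite signs.
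3. By convexity, $\Omega$ contains a point with $(x_1,x_2,u)=(0,1,0)$. In the same way it contains one with $(x_1,x_2,u)=(0,-1,0)$.
4. With zero disturbances, these two points give the same $u_0,y_0,y_1$, and hence the same $u_1$. Then $x_{4,2}=u_1\pm1$, and one of these values has modulus at least $1$.

This is a contradiction. In particular, [1] cannot certify a bound on $|x_4|$ below $1$, although $0.1$ is achievable.

### 5.3 Example 3: nonlinear laws are needed

That nonlinear laws can outperform linear ones is known [13]. Here is an instance in the present setting:

$$(x_1,x_2)_+=p,\qquad (x_3,x_4,x_5)_+=(x_1,x_2,u),\qquad y=(x_1,x_2)+\eta,$$

with $\|p\|\le1$, $\|\eta\|\le0.1$, and limits $\|\xi\|\le3$, $|v|\le3$. Put

$$\psi(x)=\max\{|x_3+x_4|-x_5,\ |x_3-x_4|+x_5\}.$$

Let $\Lambda=\Lambda^0$ be the polytope on which $\psi,|x_1|,|x_2|,|u|\le1.3$.

On $[-1,1]^2$ one has $|x_1\pm x_2|\le1\pm x_1x_2$, and the noise changes the product $x_1x_2$ by at most $0.21$. So the law $u_k=y_{1,k}y_{2,k}$ for $k\ge1$ gives $\psi(x_k)\le1.21$ for $k\ge2$, and it is admissible.

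Now take an affine law and any $k\ge1$. Let $p_{k-1}$ run over the four corners of the square, with all other data fixed. The values of $u_k$ have equal sums on the two diagonals. Hence the four values of $\psi(x_{k+1})$ add up to at least $8$, and one of them is at least $2$.

No affine law of any order is therefore admissible, whereas some level of Theorem 1 is feasible.

## 6 Conclusion

The one-step relations of [1] extend to a hierarchy of linear conditions that characterizes strict solvability, for prescribed polytopes, over all causal output feedback laws. Under Assumptions 1 and 2, it approaches the best attainable ultimate bound at the rate $1/M$.

Some limitations remain. The programs grow exponentially with the horizon, except in special cases such as linear laws for time-invariant plants. No bound on the degree $\nu$ is given. The shape of $\Lambda$ is prescribed rather than optimized, and solvability with zero margin is not characterized.

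## Appendix A

**Proof of Lemma 1.** Consider one simplex with barycentric coordinates $t$. For a multi-index $m$ with $|m|\le\nu$, the multinomial theorem gives

$$t^m=\sum_{|\kappa|=\nu}\frac{\prod_i(\kappa_i)_{m_i}}{(\nu)_{|m|}}\binom{\nu}{\kappa}t^\kappa,$$

where $(n)_j$ is the falling factorial. The fraction equals $(\kappa/\nu)^m+O(1/\nu)$, uniformly in $\kappa$.

Multiply these expansions over the factors of $\Pi$, and sum over the monomials of the given polynomial. Each coefficient in the resulting Bernstein expansion differs from a value of the polynomial on $\Pi$ by $O(1/\nu)$. Since the polynomial has a positive minimum, all coefficients are positive for large $\nu$. □

**Proof of Lemma 2.** Write $\pi_{0:k}=(\pi_0,\dots,\pi_k)$, and likewise for $q$. Set $\mathcal G_n=\mathcal G$ and

$$\mathcal G_{k-1}=\{(\pi_{0:k-1},q_{0:k-1}):\ \forall\pi_k\in\Pi_k\ \exists q_k,\ (\pi_{0:k},q_{0:k})\in\mathcal G_k\}.$$

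Projection preserves openness. So does universal quantification over a compact set, by the tube lemma. Both operations preserve convexity of the sections. Hence every $\mathcal G_k$ is open with convex sections.

By backward induction, $\mathcal G_k$ contains the graph of the first $k+1$ blocks of the given causal map. In particular, all sections of $\mathcal G_0$ are nonempty.

We now choose the polynomials in order. Suppose that $q_0,\dots,q_{k-1}$ are causal polynomials with graph in $\mathcal G_{k-1}$; nothing is supposed when $k=0$. For each $\pi_{0:k}$, some vector $q_k$ completes them to a point of $\mathcal G_k$. By openness, the same vector works near $\pi_{0:k}$.

Take a finite subcover and a subordinate partition of unity. By convexity, they give a continuous choice $q_k(\pi_{0:k})$. The resulting graph is a compact subset of the open set $\mathcal G_k$. So a sufficiently close polynomial approximation of $q_k$ also works. □

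**Proof of Lemma 3.** Put $w=(\xi_0,d)$, $W=\operatorname{diag}(\mathbb L,\mathbb D)$, $Z=[Z_\xi\ Z_d]$ and $O=[O_\xi\ O_d]$. The proof has two parts.

*1st – A polynomial policy.* Along every trajectory the given policy takes values in the bounded set $\mathcal U_\delta$. Multiplying it by a factor slightly below one therefore gives $z<a$ in all rows. Define

$$\mathcal G=\{(\pi,v):\ Zw+Z_vv<a\ \text{ for all }w\in\Lambda\times\Delta\text{ with }Ow=r\}.$$

The sections of $\mathcal G$ are convex. Its complement is the projection of a closed set along the compact set $\Lambda\times\Delta$, so $\mathcal G$ is open. It contains the graph of the scaled policy; the condition is vacuous where no $w$ produces $r$. By Lemma 2, it contains the graph of a polynomial policy $q$.

*2nd – Polynomial multipliers.* Since $\{w:Ww\le\mathbf 1\}$ is bounded, every row vector is a non-negative combination of the rows of $W$. Hence $W$ has a left inverse $J$, and $hW=0$ for some row vector $h>0$.

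Fix $\pi$ and a row $i$, and consider the dual pair of linear programs

$$\max\{Z_iw:\ Ww\le\mathbf 1,\ Ow=r\},\qquad \min\{Y_i\mathbf 1+F_ir:\ Y_i\ge0,\ Y_iW+F_iO=Z_i\}.$$

The second is feasible, so the two values agree. They equal $-\infty$ if the first is infeasible. In either case they are less than $a_i-(Z_vq)_i$. After adding a small multiple of $h$ to each $Y_i$, we obtain matrices with

$$Y>0,\qquad YW+FO=Z,\qquad Y\mathbf 1+Fr+Z_vq<a.$$

To remove the equality constraint, define for arbitrary $(\pi,Y,F)$

$$E=Y+(Z-FO-YW)J.$$

Then $EW+FO=Z$ identically, and $E=Y$ for the matrices just found. The conditions

$$E>0,\qquad E\mathbf 1+Fr+Z_vq<a$$

thus define an open set of triples $(\pi,Y,F)$ with nonempty convex sections. Lemma 2, with a single stage, gives polynomials $Y(\pi)$ and $F(\pi)$ that satisfy them on all of $\Pi$.

Set $[H\ V]=E$. By Lemma 1, the sign conditions and the first three relations of (9) hold for large $\nu$. The fourth holds with $b=a$, because $0\preceq H(\mathbf 1-\omega)$. □

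**Proof of Proposition 1.** The proof has three parts.

*1st – One run of the policy.* For $t\in[0,1]$ put $\phi(t)=t\mathbf 1+(1-t)\omega$. If $\mathbb L\xi_0\le\phi(t)$, then $\xi_0\in\Lambda$, so $\pi\in\Pi$. By (8) and (9),

$$z=H\mathbb L\xi_0+V\mathbb Dd+Fr+Z_vq\le ta+(1-t)b. \tag{13}$$

In particular, $z\le a$ for every $\xi_0\in\Lambda$. By causality, these bounds also apply to a run that is stopped early.

Let $\kappa=(1-\lambda)\min_i\omega_i$ and $t'=\max\{0,t-\kappa\}$. Then $\phi(t)-\phi(t')\le\kappa\mathbf 1\le(1-\lambda)\phi(t)$. By (13) and (10b),

$$\mathbb L\xi_N\le\lambda\phi(t)\le\phi(t'). \tag{14}$$

*2nd – Constraint fulfilment.* Put $\xi^s=\xi+e^s$. By (2) and (11),

$$\xi^s_+=\mathbb A(\alpha)\xi^s+\mathbb Bv^s+\mathbb B_p(\alpha)p,\qquad y^s=\mathbb C\xi^s+D_\eta\eta,\qquad \xi_0^s=\xi_0.$$

So each copy is in closed loop with a replica of the plant under the same scenario. By (10b) and induction, $\xi^s\in\Lambda$ at every restart. By (10a), $\xi^s_k\in\lambda\Xi$ and $v^s_{k-1}\in\mathcal U_\delta$ for all $k\ge1$.

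Summing the offset equations gives $\sum_se_k^s=0$ for all $k$. Hence $\xi_k$ is the average of the $\xi_k^s$, just as $v_k$ is the average of the $v_k^s$. The constraints follow by convexity.

*3rd – Ultimate bound.* Let $n_0=\lceil1/\kappa\rceil$. By (14), every run of copy $s$ that starts at or after time $sT+n_0N$ starts with $\mathbb L\xi^s\le\omega$. On such a run, (13) gives $z\le b$.

Take $k>N(1+n_0)$, and let $j\in\{1,\dots,T\}$ satisfy $j\equiv k\pmod T$. For each copy, consider the time elapsed since its last restart strictly before $k$. These $M$ times are $j,\ j+T,\ \dots,\ j+(M-1)T$, in some order. Therefore

$$\mathbb L\xi_k\le\frac1M\sum_{s=0}^{M-1}b^L_{j+sT}\le\epsilon\rho.\qquad\Box$$

**Proof of Theorem 1.** Sufficiency follows from Proposition 1, with $\max\{\lambda,\epsilon\}$ as the factor in (6).

For necessity, let a law satisfy (6) with factor $\bar\lambda$ and time $\tilde k$. Choose $\bar c>0$ with $\mathbb L\xi\le\bar c\rho$ on $\Xi$. Take $T=\tilde k$ and $M>\bar c/(1-\bar\lambda)$. The policy of this law on the horizon $N=MT$ gives $z\le\bar a$, where

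$$\bar a^X_k=\bar\lambda\mathbf 1,\qquad \bar a_k^U=\mathbf 1,\qquad \bar a_k^L=\begin{cases}\bar c\rho,&k<T,\\ \bar\lambda\rho,&k\ge T.\end{cases}$$

Apply Lemma 3. For each $j$, at most one of the indices $j+sT$ is below $T$. Since $\rho\le\omega\le\mathbf 1$, the relations (10) hold with

$$\lambda=\bar\lambda+\frac{\tau}{\min_i\rho_i},\qquad \epsilon=\lambda+\frac{\bar c}M.$$

Both numbers are below one for small $\tau$. □

**Proof of Corollary 1.** The policy generated by (5) is already polynomial. Without the $U$ rows it satisfies $z\le\bar a<a$. So the first part of the proof of Lemma 3 can be skipped, and necessity follows as in Theorem 1 with this $q$.

Conversely, (5) uses only $u,y,y_+,\alpha,\alpha_+$, so a restart does not change it. By induction, all copies return the same increment and all offsets vanish. Thus (11) coincides with (5), and Proposition 1 applies. □

**Proof of Corollary 2.** If $q=Qr$, the law (11) is linear, which gives sufficiency.

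Conversely, a linear law has a policy $q=Qr$. The $k$th block row of $Q$ depends on $\alpha_0,\dots,\alpha_{k+1}$ and acts only on $u_0,r_0,\dots,r_{k+1}$. In the first part of the proof of Lemma 3, apply Lemma 2 to the free entries of these block rows, using the set

$$\{(\alpha_0,\dots,\alpha_N,Q):\ (Z+Z_vQO)w<a\ \text{ for all }w\in\Lambda\times\Delta\}.$$

This set is open with convex sections, so $Q$ can be taken polynomial.

In the second part, replace $Z$ by $Z+Z_vQO$, and omit the constraint $Ow=r$, its multiplier and the term $Z_vq$. This gives a polynomial matrix $[H\ V]>0$, independent of $r$, with

$$[H\ V]W=Z+Z_vQO,\qquad H\mathbf 1+V\mathbf 1<a.$$

By Lemma 1, (9) holds with $F=-Z_vQ$, and the proof of Theorem 1 completes the argument. For a time-invariant plant, $Q,H,V$ are constant matrices with $O(N)$ rows and columns. □

**Proof of Theorem 2.** By Proposition 1, every feasible $\epsilon\le1$ is attainable. Since $\epsilon^*\le1$, this gives $\epsilon^*\le\epsilon_M$.

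For the upper bound, fix an attainable $\epsilon$, with its law and initial state. Put $R=\max_{\xi\in\Xi}\|\xi\|$. The constants below depend only on the quantities listed in the theorem, and not on $\epsilon$ or on this law. The proof has five parts.

*1st – A law that never leaves the target.* A finite history $(\alpha_{0:m},\eta_{0:m},p_{0:m-1})$ determines $\xi_0,\dots,\xi_m$. Call a time $k\ge1$ *bad* if $\xi_k\notin\epsilon\Lambda^0$ or $v_{k-1}\notin\mathcal U_\delta$.

If every history had an extension with a later bad time, repeated extension would produce a scenario with infinitely many bad times. So some history has no such extension. Fix it, append $p_m=0$, and renumber time $m+1$ as time $0$.

We obtain a fixed plant state $\tilde x_0$ and maps $\tilde u_k=\tilde f_k(\tilde y_{0:k},\alpha_{0:k})$. In every scenario, the plant (1) started at $\tilde x_0$ under these maps satisfies

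$$\tilde\xi_k\in\epsilon\Lambda^0\subseteq\Xi,\qquad \tilde u_{k+1}-\tilde u_k\in\mathcal U_\delta\qquad(k\ge0). \tag{15}$$

*2nd – Two auxiliary trajectories.* Restart the policy of Assumption 2 every $T$ steps, and call this the *base law*. Denote its closed-loop signals by $\bar x,\bar u,\bar y,\bar\xi,\bar z$. For $k\ge1$,

$$\bar z_k^X\le\lambda_0\mathbf 1,\qquad \bar z_k^U\le\lambda_0\mathbf 1,\qquad\text{and}\qquad \bar z_k^L\le\lambda_0\mathbf 1\ \text{ if }T\text{ divides }k. \tag{16}$$

Next choose $\mu$ with $\{\|\xi\|\le R\}\subseteq\mu\Lambda$, and put $\mu_j=\mu\lambda_0^j$. Start from $\zeta_0=(-\tilde x_0,0)\in\mu\Lambda$. On $[jT,(j+1)T]$, simulate the policy of Assumption 2 from $\zeta_{jT}/\mu_j$ with zero disturbances, and multiply the result by $\mu_j$. Inductively, $\zeta_{jT}\in\mu_j\Lambda$.

The resulting trajectory $\zeta_k=(\zeta_k^x,\zeta_k^u)$ depends only on $\alpha_{0:k}$, and

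$$\zeta^x_+=A\zeta^x+B\zeta^u,\qquad \|\zeta_k\|\le\mu R\lambda_0^{\lfloor k/T\rfloor}. \tag{17}$$

*3rd – Passing from the base law to the law in (15).* Let $D_\eta^\dagger$ be a right inverse of $D_\eta$. Choose $\gamma$ with $\max\{\sigma,\lambda_0^{1/T}\}<\gamma<1$, and put

$$\kappa=c_0R\,\frac{1-\gamma}{\gamma-\sigma}.$$

Take $\gamma$ so close to one that $\kappa\le1$, that $\mathcal P$ contains the ball of radius $\kappa$, and that $\mathcal N$ contains the ball of radius $\|D_\eta^\dagger C\|\kappa$.

For each $s\ge1$ we build a causal law $f^s$ with $u_k=\bar u_k$ for $k<s$. To describe it, count time from $s$, and put $\theta_k=1-\gamma^k$. Starting from $\chi_0=\tilde x_0$, the controller computes

$$\begin{aligned}
\tilde y_k&=\theta_k\bar y_k+C\chi_k,&\qquad \tilde u_k&=\tilde f_k(\tilde y_{0:k},\alpha_{0:k}),\\
u_k&=(1-\theta_k)\bar u_k+\tilde u_k+\zeta_k^u,&\qquad \chi_{k+1}&=A\chi_k+B(\tilde u_k-\theta_k\bar u_k).
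\end{aligned}$$

The sequences $x-\bar x$ and $\chi+\zeta^x$ both start at zero and obey the same recursion, so they are equal. Hence the controller can recover $\bar y_k=y_k-C(\chi_k+\zeta_k^x)$, and from it $\bar u_k$. The law $f^s$ is therefore causal.

We claim that $(\tilde y,\tilde u)$ are the output and input of the plant started at $\tilde x_0$, in some scenario with the same parameters. For each $i\ge1$, apply Assumption 1 from time $i$ to the initial state $-(\theta_i-\theta_{i-1})\bar x_i$. Its norm is at most $R(1-\gamma)\gamma^{i-1}$. Summing these solutions gives sequences $g,p^g$ with $g_0=0$ and

$$g_{k+1}=Ag_k+B_pp_k^g-(\theta_{k+1}-\theta_k)\bar x_{k+1},$$

$$\|g_k\|+\|p^g_k\|\le c_0R(1-\gamma)\sum_{i=1}^k\gamma^{i-1}\sigma^{k-i}\le\kappa\gamma^k.$$

These sequences are used only in the analysis, so they may depend on future parameters. Define

$$\tilde x_k=\theta_k\bar x_k+g_k+\chi_k,\qquad \tilde p_k=\theta_kp_k+p_k^g,\qquad \tilde\eta_k=\theta_k\eta_k-D_\eta^\dagger Cg_k.$$

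Since $\theta_0=0$, the first sequence starts at the fixed state $\tilde x_0$. Substitution gives

$$\tilde x_{k+1}=A\tilde x_k+B\tilde u_k+B_p\tilde p_k,\qquad \tilde y_k=C\tilde x_k+D_\eta\tilde\eta_k.$$

Moreover, $\tilde p_k\in\theta_k\mathcal P+\gamma^k\mathcal P=\mathcal P$, and likewise $\tilde\eta_k\in\mathcal N$. This proves the claim, so (15) applies to $\tilde\xi=(\tilde x,\tilde u)$.

The true augmented state satisfies

$$\xi_k-\tilde\xi_k=\gamma^k\bar\xi_k+\zeta_k-(g_k,0).$$

By (17), its distance from $\tilde\xi_k$ is at most $c_1\gamma^k$, where $c_1=R+\mu R/\lambda_0+1$. For $k\ge1$, the increment $u_k-u_{k-1}$ then differs from $\tilde u_k-\tilde u_{k-1}$ by at most $2c_1\gamma^{k-1}$. The increment at the switching time has norm at most $2R+c_1$.

Return to the original time, and put $c_2=2\gamma^{-1}(R+c_1)\max\{\|\mathbb X\|,\|U_\delta\|,\|\mathbb L\|\}$. The response $z^s$ of $f^s$ satisfies

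$$z^s_k=\bar z_k\quad(k<s),\qquad z_k^s\le(\mathbf 1,\mathbf 1,\epsilon\rho)+c_2\gamma^{k-s}\mathbf 1\quad(k\ge s). \tag{18}$$

*4th – Spreading the switching time.* A single law $f^s$ may violate the limits after time $s$. We mix these laws so that the slack in (16) absorbs the violations. Choose $\beta\in(\gamma,1)$ with

$$c_2\,\frac{1-\beta}{\beta-\gamma}\le\frac{1-\lambda_0}2.$$

On the horizon $N=MT$, give the policy of $f^s$ the weight $(1-\beta)\beta^{s-1}$ for $s=1,\dots,N$. Give the policy of the base law the weight $\beta^N$. The weights add up to one, and $r$ does not depend on the control. So, by (8), the combined policy produces the same combination of the responses.

At time $k$, the laws that have not yet switched have total weight $\beta^k$. Also,

$$\sum_{s=1}^k\beta^{s-1}\gamma^{k-s}\le\frac{\beta^k}{\beta-\gamma}.$$

Hence (18) gives

$$z_k\le\beta^k\bar z_k+(1-\beta^k)(\mathbf 1,\mathbf 1,\epsilon\rho)+\frac{1-\lambda_0}2\beta^k\mathbf 1.$$

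By (16), every entry of $z_k^X$ and $z_k^U$ is at most $1-(1-\lambda_0)\beta^N/2<1$. The same bound holds for $z_k^L$ when $T$ divides $k$, because $\epsilon\rho\le\mathbf 1$.

Choose $c_3$ with $\mathbb L\xi+\mathbf 1\le c_3\rho$ on $\Xi$. Then also $z_k^L\le(\epsilon+c_3\beta^k)\rho$ for all $k$.

Apply Lemma 3, taking the entrywise minimum where two bounds are available. For small $\tau$, (10a) and (10b) hold with some $\lambda<1$. Summing the geometric series in (10c) and letting $\tau\to0$ gives

$$\epsilon_M\le\epsilon+\frac cM,\qquad c=\frac{c_3}{1-\beta^T}.$$

Taking the infimum over the attainable $\epsilon$ proves (12).

*5th – Consequences.* An admissible law shows that $\epsilon^*<1$. Conversely, if $\epsilon^*<1$ and $M>c/(1-\epsilon^*)$, then $\epsilon_M<1$, and Theorem 1 gives an admissible law.

By (13) and Lemma 3, $\epsilon_M$ is the infimum of the numbers $\epsilon$ with the following property: there are $\lambda<1$ and a vector $a$ satisfying (10) with $b=a$, and some policy gives $z\le a$. The existence of such a policy is the statement

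$$\forall\pi_0\ \exists v_0\ \cdots\ \forall\pi_{N-1}\ \exists v_{N-1}\ \ \forall w\in\Lambda\times\Delta:\quad Ow=r\ \Rightarrow\ Zw+Z_vv\le a,$$

with $\pi$ ranging over $\Pi$. For rational data this is a first-order formula over the reals with rational coefficients. Such formulas admit effective quantifier elimination [21], so $\epsilon_M$ is a computable algebraic number. By (12), it approximates $\epsilon^*$ within the known error $c/M$. □
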